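# Runaway Proposals in Filtering Variational Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Filtering variational objectives (FIVOs) become tight as the number of particles $N$ grows with the proposal held fixed. In practice the proposal is trained, using a gradient that omits the resampling terms. We ask whether the bound still becomes tight when the proposal is trained to stationarity for each $N$, and show that in general it does not. Wherever the bound is tight, the gradient is close to an explicit drift that does not depend on the proposal. If this drift is nonzero, training can stop only where the filter fails. For mixing models the resulting gap can be of order $T$, the sequence length, although an untrained proposal achieves $O(T/N)$. In a linear Gaussian model with a sufficiently surprising observation, the mean and variance of every stationary proposal grow like $\log N$. Its effective sample size stays bounded and its ELBO diverges.

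## 1 Introduction

A variational bound should be judged at the parameters that training produces. For sequential latent variable models, a standard bound is the *filtering variational objective* (FIVO) of Maddison et al. [1], proposed concurrently in [2, 3]. Its appeal is that more particles can compensate for a poor proposal. We study whether this remains true when the proposal is learned.

Let $\hat p_N(x_{1:T})$ be the likelihood estimate of a particle filter with $N$ particles and proposal $q$. FIVO is $\mathbb E[\log\hat p_N(x_{1:T})]$, and its gap is

$$\Delta_N(q)=\log p(x_{1:T})-\mathbb E[\log \hat p_N(x_{1:T})]\ \ge 0 .$$

For fixed $q$, the gap vanishes as $N\to\infty$ under an integrability condition [1]. All of [1, 2, 3] train $q$ by differentiating $\log\hat p_N$ with the resampling outcomes held constant. This gradient is known to be biased even for large $N$ [4]. For the proposal, one might expect the bias to be harmless, since enough particles should repair whichever $q$ is learned.

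We show that this expectation is false. As long as the filter is accurate, the biased gradient pushes the proposal with a force that does not decay with $N$. Additional particles therefore let the proposal move further before it stops. In a solvable example, this reproduces an observation from the appendix of [1]: after FIVO training, the evidence lower bound (ELBO) and the importance weighted bound (IWAE) [5] appear to diverge while FIVO does not.

Our main contributions are a lower bound on the gap at stationary proposals and a description of those proposals in a Gaussian model. Section 2 reviews the filter and its gradient. Section 3 shows that a tight bound forces an accurate filter, uniformly over all proposals. Section 4 derives the lower bound. We then discuss related work and analyze two examples.

## 2 Background

Fix the model and the observations $x_{1:T}$. The latent states $z_t$ lie in $\mathbb R^d$. Write $p_t=p_t(x_t,z_t\mid x_{1:t-1},z_{1:t-1})$ and $\pi_t=p(z_{1:t}\mid x_{1:t})$, and let $\pi_t(f)$ denote an expectation. The proposals $q_t(z_t\mid z_{1:t-1})$ may depend on all of $x_{1:T}$. All densities are positive.

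The filter starts with $N$ empty trajectories of weight $1/N$. At step $t$ it extends each trajectory independently using $q_t$ and multiplies its weight by $\alpha_t=p_t/q_t$. It records the total weight $\hat p_t$ and normalizes, giving $\hat\pi_t=\sum_i w_t^i\delta_{z^i_{1:t}}$. A *resampling rule*, which may be any function of the history, then decides whether to replace the population by $N$ independent draws from $\hat\pi_t$ with equal weights. Let $S\subseteq\{1,\dots,T-1\}$ be the set of steps at which it does so. The rule used in [1] resamples when the effective sample size $\mathrm{ESS}=(\sum_i (w^i_t)^2)^{-1}$ is below $N/2$.

Put $\hat p_N(x_{1:t})=\prod_{s\le t}\hat p_s$ and $Z_t=\hat p_N(x_{1:t})/p(x_{1:t})$. The filter is unbiased in the sense that $\mathbb E[Z_t\hat\pi_t(f)]=\pi_t(f)$ [6].

For training, $z_t$ is written as a $C^2$ function of parameters $\phi$, the past $z_{1:t-1}$, and noise $\xi_t$, and this function is a diffeomorphism in $\xi_t$. Moving $\phi$ in some direction with the noise fixed moves $z_t$ with a *velocity* $v_t(z_{1:t})$. By the change of variables formula and Jacobi's formula, $\log q_t$ changes along the trajectory at rate $-\operatorname{div}_{z_t}v_t$. Hence $\log\alpha_t$ changes at rate

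$$A_tv=\operatorname{div}_{z_t}v_t+\sum_{s\le t}v_s\cdot\nabla_{z_s}\log p_t .$$

Between consecutive resampling steps, the product of the $\hat p_t$ equals the particle average of the product of the $\alpha_t$. The biased gradient in this direction is therefore

$$\hat G(v)=\sum_{t=1}^T\hat\pi_{k(t)}(A_tv),\qquad k(t)=\min\{k\in S\cup\{T\}:k\ge t\}. \tag{1}$$

We write $G_N(q,v)=\mathbb E[\hat G(v)]$. A proposal is *stationary* if $G_N(q,v)=0$ for the velocity of every parameter direction.

The simplest velocities are *translations*, in which each $v_t$ is a constant vector. They are available at every member of the Gaussian family $z_t=\mu_t+B_tz_{t-1}+L_t\xi_t$ of the kind used in [2], by moving $\mu_t$ at rate $v_t-B_tv_{t-1}$.

## 3 Tight Bounds and Accurate Filters

Standard error bounds for particle filters have constants that depend on the proposal. They cannot be used here, because a trained proposal depends on $N$ in an unknown way. We instead bound the error by the gap itself.

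We say the model has *bounded likelihoods* if each $p(x_t\mid x_{1:t-1},z_{1:t-1})$ is bounded in $z_{1:t-1}$. It is a *state-space model* if $p_t=\tau_t(z_t\mid z_{t-1})\,e_t(x_t\mid z_t)$. Such a model is *$\kappa$-mixing* if $\tau_t(z'\mid z)\le\kappa\,\tau_t(z'\mid\tilde z)$ for all $t,z,\tilde z,z'$.

**Proposition 1.** Tightness Implies Accuracy. *Let $N$, $q$ and the resampling rule be arbitrary, and let $\Delta=\Delta_N(q)$.*

*(a) (Any Model) If $|f|\le1$, then*
$$\mathbb E|\hat\pi_T(f)-\pi_T(f)|\le 2T/\sqrt N+26T^2\sqrt\Delta .$$

*(b) (Unbounded Functions) Assume bounded likelihoods. For all $\varepsilon,B>0$ there is a $C$, independent of $N$, $q$ and the rule, such that whenever $\pi_t(e^{|F|})\le B$,*
$$\mathbb E|\hat\pi_t(F)-\pi_t(F)|\le\varepsilon+C(\Delta+1/N).$$

*(c) (Long Sequences) Assume $\kappa$-mixing and resampling at every step. For functions $F_t(z_{t-1},z_t)$ with $|F_t|\le1$,*
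$$\sum_{t=1}^T\mathbb E|\hat\pi_t(F_t)-\pi_t(F_t)|\le4\kappa^4\big(2T/\sqrt N+13\sqrt{T\Delta}\big).$$
*Moreover, the proposal $q_t=p(z_t\mid z_{t-1},x_t)$ has $\Delta\le\kappa^4T/N$.*

*Proof.* See Appendix. ∎

It is known that $\mathrm{KL}(\mathbb E\hat\pi_T\,\|\,\pi_T)\le\Delta$ [2, 7]. That inequality concerns the average over runs at the final step. Proposition 1 controls a single run, including the intermediate populations that appear in (1).

## 4 Stationary Proposals

From now on, assume bounded likelihoods and $C^1$ densities $p_t$. Call a $C^1$ velocity $v$ *admissible* if, for each $t$, we have $\pi_t(|v_{1:t}|)<\infty$ and $\pi_t(e^{\lambda|A_tv|})<\infty$ for some $\lambda>0$. For example, translations are admissible in linear Gaussian models.

**Definition 1.** Drift. *The drift of $v$ under the schedule $S$ is $b_S(v)=\sum_t\pi_{k(t)}(A_tv)$. When $S$ contains every step, we write $b(v)=\sum_t\pi_t(A_tv)$.*

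For a given schedule and velocity, the drift depends on neither $q$ nor $N$.

**Proposition 2.** Looseness of Stationary Proposals. *Fix an admissible $v$. The constants below are independent of $N$ and $q$.*

*(a) (Uniform Approximation) For every $\varepsilon>0$ there is a $C$ such that, under any rule,*
$$\mathbb E|\hat G(v)-b_S(v)|\le\varepsilon+C(\Delta_N(q)+1/N).$$

*(b) (Persistent Gap) Resample at every step and suppose $b(v)\ne0$. There is a $c>0$ such that $|G_N(q,v)|\le|b(v)|/2$ implies $\Delta_N(q)\ge c-1/N$.*

*(c) (Linear Gap) Resample at every step and assume $\kappa$-mixing. Suppose each $A_tv$ is a function of $(z_{t-1},z_t)$ bounded by $L$. If $G_N(q,v)=0$, then*
$$\Delta_N(q)\ge\frac T{169}\left(\frac{|b(v)|}{4\kappa^4LT}-\frac2{\sqrt N}\right)_+^2 .$$

*(d) (Adaptive Resampling) Suppose $b_S(v)>0$ for every nonempty $S$. If $G_N(q_N,v)\to0$ and $\Delta_N(q_N)\to0$ as $N\to\infty$, then the probability of ever resampling tends to zero.*

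*Proof.* See Appendix. ∎

Part (b) applies to every family in which $v$ is available, so enlarging the family does not help. Under the hypothesis of (d), an adaptive filter can be both tight and stationary only by reducing to IWAE. For $T=2$, that hypothesis is just $b(v)\ne0$, after choosing the sign of $v$.

### 4.1 Optimization

The bound in (a) is linear in the gap, so it can be averaged. Resample at every step, and suppose a coordinate $\omega$ of $\phi$ has velocity $v$ everywhere, with $b(v)\neq0$. Stochastic gradient ascent with deterministic step sizes $\gamma_k$ gives

$$\mathbb E[\omega_n-\omega_0]=\sum_{k<n}\gamma_k\,\mathbb E\,G_N(q^{(k)},v).$$

If $\sum_k\gamma_k=\infty$ and $\mathbb E|\omega_n|=o(\sum_{k<n}\gamma_k)$, the $\gamma$-weighted average gradient tends to zero. By (a), the weighted average of $\mathbb E\Delta_N(q^{(k)})$ then has lower limit at least $c-1/N$. The conclusion thus does not require training to converge.

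Likewise, for a proposal amortized over a finite training set, (b) holds with the gradient, drift and gap each replaced by its average over sequences.

### 4.2 Sharpness

It remains to determine when the drift vanishes. Let $g_t=p(z_{1:t}\mid x_{1:t+1})/p(z_{1:t}\mid x_{1:t})$. Proposition 2 of [1] states that some proposal makes FIVO exact if all $g_t\equiv1$. The same condition governs the drift.

**Proposition 3.** Vanishing of the Drift. *For admissible $v$ we have $b_\emptyset(v)=0$ and*
$$b(v)=-\sum_{t<T}\int g_t\,\operatorname{div}(v_{1:t}\pi_t)\,dz_{1:t}. \tag{2}$$

*(a) (Sharp Models) If all $g_t\equiv1$, then $b(v)=0$. Conversely, consider a state-space model in which each $|\nabla\log p_t|$ has an exponential moment under $\pi_t$. If $b(v)=0$ for all admissible $v$, then all $g_t=1$ almost everywhere.*

*(b) (Causal Proposals) Suppose $v_t$ depends on the data only through $x_{1:t}$, and the data are drawn from the model. Then the $t$-th term of (2) has conditional mean zero given $x_{1:t}$.*

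*Proof.* See Appendix. ∎

For a translation in a state-space model with bounded $\nabla g_t$, integration by parts gives

$$b(v)=\sum_{t<T}v_t\cdot\pi_t(\nabla g_t). \tag{3}$$

Part (b) identifies a setting in which our lower bound gives no information. That protection can be lost if the proposal sees future observations, is fitted to a single sequence, or is trained under a misspecified model. Section 6.1 illustrates this.

## 5 Related Work

The closest result is Proposition 4.1 of Corenflos et al. [4]. It computes the large-$N$ limit of the biased gradient for the model parameters at a fixed proposal. Our drift is the analogous limit for proposal parameters, and (2) expresses it through the Stein operator familiar from [8]. A limit at fixed $q$ does not determine the gap at stationary proposals, which change with $N$. That step requires the uniformity in Proposition 1.

Rainforth et al. [9] show that large $N$ degrades the signal-to-noise ratio of IWAE's proposal gradient. Moretti et al. [10] argue that dropping the resampling terms avoids this problem, because the mean gradient need not vanish. Our results show that such a persistent signal prevents training from stopping at a tight bound. Mastrototaro and Olsson [11] study the convergence of an online algorithm driven by the biased gradient. Ścibior and Wood [12] propose a corrected estimator and leave open how it compares for proposal learning. In our notation it is $\hat\pi_T(\sum_tA_tv)$. Its drift is $b_\emptyset(v)=0$, so our obstruction does not apply to it.

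Two experimental findings are consistent with our results. Lai et al. [13] find, for marginal particle filters, that the advantage of unbiased over biased gradients grows with $N$. Cumlin and Chatterjee [14] report that training without resampling gradients becomes unstable at their largest $N$.

## 6 Examples

We use two models to show that the gap can be linear in $T$, to locate the stationary proposals, and to compare FIVO with the other bounds there. Resampling occurs at every step unless stated otherwise.

### 6.1 Binary Sequences

Let $z_0=0$, and let $z_t$ be $\tanh z_{t-1}$ plus standard logistic noise. Observe $x_t\in\{\pm1\}$ with probability $\operatorname{sigmoid}(x_tz_t)$. The logistic density $\ell$ has a 1-Lipschitz logarithm, so the model is $e^2$-mixing. The function $\psi(z)=p(x_{t+1}=1\mid z_t=z)$ has a bounded, positive derivative.

Take the translation $v_t=x_{t+1}$ for $t<T$, with $v_T=0$. Then $|A_tv|\le3$. The filtering density of $z_t$ is at least $e^{-1}\ell(z)\operatorname{sigmoid}(-|z|)$, so (3) gives

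$$b(v)=\sum_{t<T}\frac{\pi_t(\psi')}{p(x_{t+1}\mid x_{1:t})}\ge\beta(T-1)$$

for an absolute constant $\beta>0$. By Proposition 2(c), there are absolute constants $c,N_0>0$ with the following property. For every observation sequence, every $T\ge2$, every $N\ge N_0$, and every family with translation directions,

$$\Delta_N(q)\ge cT\quad\text{at every stationary }q .$$

In contrast, $q_t=p(z_t\mid z_{t-1},x_t)$ has gap at most $e^8T/N$. Adding trainable offsets to the trajectories of this proposal, and training them to stationarity, increases its gap by a factor of order at least $N$. The Appendix shows that stationary offsets exist.

For a causal translation $v_t(x_{1:t})$, let $P$ and $P^*$ be the model and data probabilities of $x_{t+1}=1$ given $x_{1:t}$. The $t$-th term of (3) has conditional mean

$$v_t\,\pi_t(\psi')\,\frac{P^*-P}{P(1-P)} .$$

Thus a causal proposal drifts in proportion to the model's prediction error.

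### 6.2 Linear Gaussian Model

Take a scalar linear Gaussian model with $T=2$, and write $z=z_1$. Normalize it so that $\pi_1=\mathcal N(0,1)$ and $x_2\mid z\sim\mathcal N(z,1/a)$, and let $y$ be the observed value of $x_2$. In this example $\pi_2$ denotes the posterior of $z$:

$$\pi_2=\mathcal N(m,s^2),\qquad m=\frac{ay}{1+a},\qquad s^2=\frac1{1+a}.$$

We hold $q_2$ at the exact conditional, so that $\alpha_2=p(x_2\mid z)$, and train $q_1=\mathcal N(\mu,\sigma^2)$. With one particle the objective is the ELBO, and its only stationary point is the posterior, which has zero gap. With many particles there are two different ways to fail. Below, $\asymp$ denotes equality up to constant factors depending on $a$ and $y$.

**Proposition 4.** Stationary Gaussian Proposals.

*(a) (Existence) A stationary $(\mu,\sigma)$ exists for every $N$.*

*(b) (Runaway) Suppose $y^2\ge1.6(1+a)$. Along any sequence of stationary points with $N\to\infty$,*
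$$\sigma^2\asymp\log N,\qquad \mu/\sigma\sim\operatorname{sign}(y)\sqrt{2\log N}, \tag{4}$$
*the ESS at step 1 is bounded in probability, and $\Delta_N\asymp1$.*

*(c) (Collapse) There is a $y_0(a)>0$ such that, for $|y|\le y_0(a)$, any sequence of stationary points has $\sigma^2\asymp1/\log N$. If $y=0$, then $\mu\to0$ and $\sigma\sqrt{2\log N}\to r_*$ for a constant $r_*(a)\in(0,\infty)$. In that case*
$$\hat p_N(x_{1:2})/p(x_{1:2})\to\pi_2\big((-r_*,r_*)\big)<1\quad\text{in probability.}$$

*(d) (Adaptive Resampling) Under the hypothesis of (b), the rule "resample if $\mathrm{ESS}<N/2$" also has, for all large $N$, stationary points that satisfy (4) and have ESS bounded in probability.*

*Proof.* See Appendix. ∎

In the runaway regime the posterior lies about $\sqrt{2\log N}$ standard deviations from the proposal's mean. Only the few most extreme particles reach it, however many are drawn. In the collapse regime the proposal narrows until the particles miss the posterior's tails.

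### 6.3 Comparison of Bounds

Concatenate $n\ge2$ independent copies of the runaway example, and give each copy the same stationary proposal. Then $\log\hat p_N$ is a sum of independent terms, one per copy, so the product proposal is stationary. The Appendix shows that at this proposal

$$\log p(x_{1:T})-\mathcal L_N^{\rm FIVO}\asymp n,$$

$$\log p(x_{1:T})-\mathcal L_N^{\rm IWAE}\ \asymp\ \log p(x_{1:T})-\mathcal L^{\rm ELBO}\ \asymp\ n\log^2N. \tag{5}$$

This is the pattern in Figure 3 of [1], whose authors suspected that FIVO training produces proposals of high entropy. Here the entropy does diverge, and the cause is the bias in the gradient. The objective itself prefers the untrained choice $q_1=\pi_1$, whose gap tends to zero.

## 7 Conclusions

Increasing $N$ and training the proposal do not commute. When the drift is nonzero, the standard FIVO gradient can vanish for large $N$ only where the bound is loose. In a Gaussian model it can leave a bounded number of effective particles out of $N$.

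Our results hold the model fixed and use multinomial resampling. They do not establish that this mechanism caused the behaviour of the recurrent networks in [1]. Locating the exact boundary between collapse and runaway also remains open.

## Appendix

### Sums of independent terms.

The following is a form of the Marcinkiewicz–Zygmund inequalities. Here $\|\cdot\|$ is the Euclidean norm.

**Lemma 1.** *Let $(X^i,f^i)$ be independent pairs, with $X^i$ integrable and $|f^i|\le1$. Then*
$$\mathbb E\Big|\sum_i\big(X^if^i-\mathbb E[X^if^i]\big)\Big|\le2\,\mathbb E\|X\|,\qquad \mathbb E\|X\|\le\|\mathbb EX\|+4\,\mathbb E\Big|\sum_i(X^i-\mathbb EX^i)\Big|.$$

*Proof.* Let $\epsilon_i$ be independent random signs. Symmetrization bounds the first expression by $2\mathbb E|\sum_i\epsilon_iX^if^i|\le2\mathbb E\|X\|$.

For $\bar X=X-\mathbb EX$, Khintchine's inequality gives $\mathbb E\|\bar X\|\le\sqrt3\,\mathbb E|\sum_i\epsilon_i\bar X^i|$. For fixed signs, this sum is a difference of two subsums. By conditional Jensen, each has $L^1$ norm at most $\mathbb E|\sum_i\bar X^i|$. Finally, $2\sqrt3<4$. ∎

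### Proof of Proposition 1.

Assume $\Delta<\infty$. We use the standard martingale decomposition of the filter [6]. Define

$$h_t=\frac{\pi_T(z_{1:t})}{\pi_t(z_{1:t})},\qquad X_t^i=Z_tw_t^ih_t(z_{1:t}^i),\qquad M_t=\sum_iX^i_t,$$

with $X_0^i=1/N$. Let $K_t$ integrate $z_t$ against $\pi_T(z_t\mid z_{1:t-1})$. Let $\mathcal F_t$ contain the history through the weighting and resampling decision at step $t$, but not the resampled indices.

Given $\mathcal F_{t-1}$, the pairs $(X_t^i,z^i_{1:t})$ are independent. The identity

$$\frac{p_th_t}{p(x_t\mid x_{1:t-1})}=h_{t-1}\,\pi_T(z_t\mid z_{1:t-1})$$

gives

$$\mathbb E\Big[\sum_iX_t^if(z_{1:t}^i)\,\Big|\,\mathcal F_{t-1}\Big]=\sum_iX_{t-1}^i(K_tf)(z^i_{1:t-1}). \tag{6}$$

The vector $\mathbb E[X_t\mid\mathcal F_{t-1}]$ equals $X_{t-1}$ without resampling, and has all entries equal to $M_{t-1}/N$ with resampling. In both cases its norm is at most $\|X_{t-1}\|$.

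In particular, $M_t$ is a positive martingale with $M_0=1$ and $M_T=Z_T$. The numbers $\delta_t=-\mathbb E\log(M_t/M_{t-1})$ are nonnegative and sum to $\Delta$. For positive $Y$ of mean one, Pinsker's inequality gives $\mathbb E|Y-1|\le\sqrt{-2\mathbb E\log Y}$. Hence $\mathbb E|M_t-1|\le\sqrt{2\Delta}$.

**(a)** The second inequality of Lemma 1, applied conditionally, gives

$$\mathbb E\|X_t\|\le\mathbb E\|X_{t-1}\|+4\,\mathbb E|M_t-M_{t-1}|\le\mathbb E\|X_{t-1}\|+12\sqrt\Delta .$$

Thus $\mathbb E\|X_t\|\le N^{-1/2}+12T\sqrt\Delta$. Telescope using (6), and apply the first inequality of Lemma 1 to each increment. For $|f(z_{1:t})|\le1$ this yields

$$\mathbb E|Z_t\hat\pi_t(h_tf)-\pi_t(h_tf)|\le\rho:=2T/\sqrt N+24T^2\sqrt\Delta. \tag{7}$$

Take $t=T$, where $h_T=1$, and add $\mathbb E|Z_T-1|\le\sqrt{2\Delta}$.

**(b)** Bounded likelihoods give $h_t\le H$ for some $H$, so $M_t\le HZ_t$. Put $U=Z_t\hat\pi_t(e^{|F|})$, which has mean at most $B$. By Jensen's inequality,

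$$\hat\pi_t(|F|)\le\log U-\log Z_t\le(\log U)_++\log H+(\log M_t)_- . \tag{8}$$

The term $(\log U)_+$ is bounded in $L^2$. Also,

$$\mathbb E(\log M_t)_-=-\mathbb E\log M_t+\mathbb E(\log M_t)_+\le\Delta+\sqrt{2\Delta}.$$

So the error in (b) is always at most $C_0(1+\Delta)$ for a constant $C_0$.

Suppose (b) fails. Then there is a sequence of choices of $N$, $q$, rule and $F$ whose $j$-th error exceeds $\varepsilon+j(\Delta+1/N)$. By the preceding bound, $\Delta+1/N\to0$ along this sequence.

Apply (7) to $f=F\mathbf 1\{|F|\le Rh_t\}/(Rh_t)$, and use unbiasedness for the remainder:

$$\mathbb E|Z_t\hat\pi_t(F)-\pi_t(F)|\le R\rho+2\pi_t\big(|F|\mathbf 1\{|F|>Rh_t\}\big).$$

The event on the right is contained in $\{|F|>\sqrt R\}\cup\{h_t<1/\sqrt R\}$. By Cauchy–Schwarz, the last term tends to zero as $R\to\infty$, uniformly in $F$. Hence the left side tends to zero along our sequence. The same argument with $F=1$ gives $Z_t\to1$ in $L^1$.

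It follows that $\hat\pi_t(F)-\pi_t(F)\to0$ in probability. By (8) these variables are uniformly integrable, so they converge in $L^1$. This is a contradiction.

**(c)** Under mixing, $h_t$ depends only on $z_t$, and any two of its values differ by a factor of at most $\kappa$. Since $\pi_t(h_t)=1$, we have $\kappa^{-1}\le h_t\le\kappa$. Moreover $K_t(z,\cdot)\ge\kappa^{-2}K_t(\tilde z,\cdot)$, so $K_t$ contracts the oscillation of a function of $z_t$ by the factor $\vartheta=1-\kappa^{-2}$.

Let $\nu_t=\sum_iX_t^i\delta_{z^i_{1:t}}/M_t$. The variables $Y^i=X_t^i/M_{t-1}$ are conditionally i.i.d. with mean $1/N$. Write $Y=\sum_iY^i=M_t/M_{t-1}$. For $|f|\le1$ we have $|\nu_t(f)-\sum_iY^if(z^i_{1:t})|\le|Y-1|$. Lemma 1 and Pinsker's inequality then give

$$\mathbb E|\nu_t(f)-\nu_{t-1}(K_tf)|\le\frac2{\sqrt N}+9\,\mathbb E|Y-1|\le E_t:=\frac2{\sqrt N}+13\sqrt{\delta_t}.$$

The left side is unchanged when a constant is added to $f$. Telescoping and contraction therefore give, for $|f(z_{t-1},z_t)|\le1$,

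$$\mathbb E|\nu_t(f)-\pi_T(f)|\le\sum_{s\le t}\vartheta^{(t-1-s)_+}E_s .$$

Now take $f=(F_t-\pi_t(F_t))/h_t$. It satisfies $|f|\le2\kappa$ and $\pi_T(f)=0$, and

$$|\hat\pi_t(F_t)-\pi_t(F_t)|=\frac{|\nu_t(f)|}{\nu_t(1/h_t)}\le\kappa|\nu_t(f)|.$$

Sum over $t$, using $\sum_{t\ge s}\vartheta^{(t-1-s)_+}\le2\kappa^2$ and $\sum_s\sqrt{\delta_s}\le\sqrt{T\Delta}$. This proves the inequality.

For $q_t=p(z_t\mid z_{t-1},x_t)$, the weight $\alpha_t=p(x_t\mid z_{t-1})$ varies by a factor of at most $\kappa$. Hence $NY^i\in[\kappa^{-2},\kappa^2]$ and $\operatorname{Var}Y\le\kappa^2/N$. The inequality $-\log Y\le(1-Y)+(1-Y)^2/Y$ gives $\delta_t\le\kappa^4/N$. ∎

### Proof of Proposition 2.

**(a)** By (1), for every realized schedule,

$$|\hat G(v)-b_S(v)|\le\sum_{t\le k\le T}|\hat\pi_k(A_tv)-\pi_k(A_tv)|.$$

With bounded likelihoods, the $z_{1:t}$-marginal of $\pi_k$ is at most a constant times $\pi_t$. So Proposition 1(b) applies to a fixed multiple of each $A_tv$.

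**(b)** Use (a) with $\varepsilon=|b(v)|/4$, and set $c=|b(v)|/(4C)$.

**(c)** Proposition 1(c) gives $|b(v)|\le4\kappa^4L(2T/\sqrt N+13\sqrt{T\Delta_N(q)})$. Solve for $\Delta_N(q)$.

**(d)** Part (a) gives $\mathbb E\,b_S(v)\to0$. There are finitely many schedules, and $b_\emptyset(v)=0$ by Proposition 3. Hence $\mathbb P(S\ne\emptyset)\to0$. ∎

### Proof of Proposition 3.

Put $\bar A_t=\sum_{s\le t}A_sv$. Since $\pi_t\propto\prod_{s\le t}p_s$, we have $\bar A_t\pi_t=\operatorname{div}(v_{1:t}\pi_t)$. Both the vector field and its divergence are integrable, so a cutoff argument gives $\pi_t(\bar A_t)=0$. In particular, $b_\emptyset(v)=\pi_T(\bar A_T)=0$. Further,

$$b(v)=\sum_t\pi_t(\bar A_t-\bar A_{t-1})=-\sum_{t<T}\pi_{t+1}(\bar A_t),$$

which is (2).

**(a)** The first claim follows from (2). For the converse, let the only nonzero component of $v$ be $v_s=\chi/\pi_s$, where $\chi(z_{1:s})$ is a smooth, compactly supported vector field. This velocity is admissible.

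In a state-space model, $g_t$ depends only on $z_t$. The terms of (2) with $t>s$ therefore vanish on integrating over $z_s$, leaving $b(v)=-\int g_s\operatorname{div}_{z_s}\chi$. If this is zero for all $\chi$, then $g_s$ is almost everywhere constant. The constant is $\pi_s(g_s)=1$.

**(b)** The function $\bar A_t$ depends on the data only through $x_{1:t}$. Hence $\mathbb E[\pi_{t+1}(\bar A_t)\mid x_{1:t}]=\pi_t(\bar A_t)=0$. ∎

### Stationary offsets in the binary model.

Fix $N$ and a base proposal, and translate its trajectories by $\omega\in\mathbb R^T$. The mean gradient is continuous in $\omega$ by dominated convergence. There are finitely many possible ancestries, so the untranslated particles are bounded in probability, uniformly in $\omega$.

As $z_t\to+\infty$, the bounded score $\partial_{z_t}\log p_t$ has limit at most $-1$. As $z_t\to-\infty$, it has limit at least $1$. In both cases $\partial_{z_t}\log p_{t+1}\to0$. These limits are uniform in the other states. So on the faces $\omega_t=\pm R$ of a large cube, the $t$-th component of the gradient points inward. The Poincaré–Miranda theorem gives a zero. ∎

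### Proof of Proposition 4.

Let $z^i=\mu+\sigma\xi^i$ be the first-step particles, and put $h(z)=e^{-a(z-y)^2/2}$. Let $\eta_k$ be the $z$-marginal of $\mathbb E\hat\pi_k$. Write $\Lambda=Nq_1$ for the intensity of the particles. A set receives weight only if it contains a particle, so $\eta_k(dz)\le\Lambda(z)\,dz$.

The parameters $\mu$ and $\sigma$ move $z$ with velocities $1$ and $(z-\mu)/\sigma$. For affine $v$, the mean gradient is

$$G(v)=\eta_1(v'-zv)+a\,\eta_2\big((y-z)v\big).$$

Stationarity means that both of the following vanish:

$$G(1)=m-\eta_1(z)-a\big(\eta_2(z)-m\big), \tag{9}$$

$$G(z)=1+\tfrac14ay^2-\eta_1(z^2)-a\,\eta_2\big((z-y/2)^2\big). \tag{10}$$

**Part (a).** Fix $N$. The gradient field is continuous in $(\mu,\sigma)$, and its inner product with $(\mu,\sigma)$ is $G(z)$. By homogeneity and compactness,

$$\eta_1(z^2)\ge\mathbb E\min_i(\mu+\sigma\xi^i)^2\ge c_N(\mu^2+\sigma^2)$$

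for some $c_N>0$. So $G(z)<0$ on a large half-circle of radius $R$. For $|\mu|\le R$ and small $\sigma$, we have $G(z-\mu)=1+O(\sigma)>0$.

The field thus points strictly inward on the boundary of the convex set $\{\mu^2+\sigma^2\le R^2,\ \sigma\ge\sigma_0\}$ for small $\sigma_0$. Brouwer's theorem gives a zero.

**Limits of nearly stationary proposals.** For the remaining parts, consider any sequence with $N\to\infty$, $G(1)\to0$ and $G(z)\to0$. We allow the observation to vary along the sequence, provided it converges to $y$. By symmetry, assume $y\ge0$.

By (10), the second moments of $\eta_1$ and $\eta_2$ are bounded. Their means therefore converge whenever the measures converge weakly.

For bounded continuous $f$, define

$$W_k(f)=\sum_if(z^i)\frac{\pi_k(z^i)}{\Lambda(z^i)},\qquad\text{so that}\quad\mathbb EW_k(f)=\pi_k(f).$$

Then $\hat\pi_1(f)=W_1(f)/W_1(1)$. Resampling changes the averages of $hf$ and $h$ by $O(N^{-1/2})$ in $L^2$. Hence $\hat\pi_2(f)-W_2(f)/W_2(1)\to0$ in probability, provided the $W_k(1)$ have positive limits in law. This holds in both cases below.

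The function $P_N=\log\Lambda$ is a concave quadratic. After passing to a subsequence, either its coefficient vector converges or the norm $\|P_N\|$ of that vector diverges.

*Poisson case: the coefficients converge.* Since $\int e^{P_N}=N\to\infty$, the limit cannot be strictly concave. So $P_N(z)\to\lambda_0+\lambda z$.

On compact sets, the particles converge in law to a Poisson process with intensity $e^{\lambda_0+\lambda z}$. The contribution to $W_k$ from outside a large compact set has small mean. Thus the $W_k(f)$ converge jointly in law to the corresponding Poisson sums, and the limit $W_k^\infty$ of $W_k(1)$ lies in $(0,\infty)$ almost surely.

The Mecke formula [15, Theorem 4.1] states that $\mathbb E\sum_{z\in\Pi}F(z,\Pi)=\int\mathbb EF(z,\Pi\cup\{z\})\,\Lambda_\infty(dz)$ for $F\ge0$ and a Poisson process $\Pi$ of intensity $\Lambda_\infty$. It shows that the weak limit of $\eta_k$ has density

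$$\pi_k(z)\ \mathbb E\Big[\big(W_k^\infty+\pi_k(z)e^{-\lambda_0-\lambda z}\big)^{-1}\Big]. \tag{11}$$

Compare (11) at two points symmetric about the mean of $\pi_k$. The comparison shows that the mean of (11), minus the mean of $\pi_k$, has the sign of $\lambda$. By (9),

$$\operatorname{sign}\lambda=\operatorname{sign}m=\operatorname{sign}y. \tag{12}$$

*Interval case: $\|P_N\|\to\infty$.* We may assume $P_N/\|P_N\|\to Q$, a nonzero concave polynomial. Let $I=\{Q>0\}$. We first show that $I$ is nonempty.

If $Q$ were a negative constant, $\Lambda$ would tend to zero on compact sets. This contradicts $\eta_1\le\Lambda$ and the moment bound.

If $Q$ is strictly concave, write $Q=c\,(D-(z-z_0)^2)$ with $c>0$. Comparing coefficients gives $\sigma\to0$, $\mu\to z_0$ and $2\sigma^2\log N\to D$, so $D\ge0$. Since $\max_i|\xi^i|/\sqrt{2\log N}\to1$ in $L^2$,

$$\max_i|z^i-z_0|\to\sqrt D\quad\text{in }L^2. \tag{13}$$

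If $D=0$, then $G(z-z_0)\to1$, a contradiction. In all remaining cases, $I$ is a nonempty interval $(l,u)$, possibly unbounded.

On compact subsets of $I$ we have $\Lambda\to\infty$, so the variance of their contribution to $W_k(f)$ tends to zero. Compact sets outside $\bar I$ contain no particle with probability tending to one. The rest of the line contributes an arbitrarily small mean. Therefore $W_k(f)\to\int_If\pi_k$ in probability, and $\eta_k$ converges weakly to $\pi_k^I:=\pi_k(\cdot\mid I)$.

**Second moments in the interval case.** We claim that second moments also converge if $l$ is finite. For bounded $I$, this follows from (13).

Suppose $I=(l,\infty)$, so that $Q$ is increasing and affine. Then $\mu\to\infty$. For large $N$, concavity of $P_N$ gives

$$\Lambda\ge1\ \text{ on }[l+1,\mu],\qquad\Lambda(z)\le e^{z-l+1}\ \text{ for }z\le l-1.$$

Let $R$ exceed a large constant depending on $l$. The second bound gives $\eta_1(z<-R)\le Ce^{-R}$. If $R>4\mu$, the symmetry of $\Lambda$ about $\mu$ also gives $\eta_1(z>R)\le Ce^{-R/2}$.

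If $R\le4\mu$, put $J=[R/8,R/4]$ and $V=\sum_{z^i\in J}1/\Lambda(z^i)$. Since $\Lambda\ge1$ on $J$,

$$\mathbb Ee^{-V}\le\exp\Big(-\int_J\Lambda\,(1-e^{-1/\Lambda})\Big)\le e^{-R/16}.$$

On the event $V>1$, the sum $W_1(1)$ is at least the density value $\pi_1(R/4)$. Hence

$$\eta_1(z>R)\le e^{1-R/16}+\frac{\int_R^\infty\pi_1}{\pi_1(R/4)}\le Ce^{-R/16}.$$

Finally, $h$ decreases in $|z-y|$. Reweighting the resampled particles by $h$ therefore cannot increase the mass of $\{|z-y|>R\}$, so $\eta_2(|z-y|>R)\le\eta_1(|z-y|>R)$. Both measures have uniform exponential tails, which proves the claim.

**Part (b).** We exclude the interval case. There, (9) gives

$$\pi_1^I(z)+a\big(\pi_2^I(z)-m\big)=m>0 .$$

If $l=-\infty$, the left side is nonpositive. So $l$ is finite. Both truncated means exceed $l$, so the same equation gives $l<m$.

Now pass to the limit in $G(z-l)\to0$. Integration by parts gives $\pi_1^I(1-z(z-l))\ge0$, since the only boundary term is a nonnegative one at $u$. Hence $\pi_2^I((z-l)(y-z))\le0$. In other words, the density proportional to $(z-l)\pi_2(z)$ on $I$ has mean at least $y$.

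This mean can only increase if we remove the truncation at $u$ and then multiply the density by the nondecreasing function $(z-m)_+/(z-l)$. The resulting density is proportional to $(z-m)_+\pi_2(z)$, and its mean is $m+s\sqrt{\pi/2}$. Since $y-m=ys^2$, we obtain $y^2\le\frac\pi2(1+a)$. This contradicts the hypothesis.

Every subsequence thus has a further subsequence in the Poisson case, with $\lambda>0$ by (12). Along it,

$$\sigma\to\infty,\qquad\frac\mu{\sigma^2}\to\lambda,\qquad\log N-\log\sigma-\frac{\mu^2}{2\sigma^2}=O(1).$$

These relations imply (4). They also show that $P_N(0)$ and $P_N'(0)$ are bounded along the whole sequence.

Let $z^*$ be the particle nearest to zero. Then $\mathbb E(z^*)^2\le\eta_1(z^2)\le C$. Concavity of $P_N$ gives $\pi_1(z^*)/\Lambda(z^*)\ge e^{-C(1+(z^*)^2)}$. It follows that $-\mathbb E\log W_1(1)\le C'$ and

$$\mathrm{ESS}\le W_1(1)^2\,e^{2C(1+(z^*)^2)}, \tag{14}$$

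so the ESS is bounded in probability. Jensen's inequality at the second step gives

$$\Delta_N\le-\mathbb E\log W_1(1)+\tfrac a2\,\eta_1\big((z-y)^2\big)=O(1).$$

The matching lower bound is Proposition 2(b), because the drift in the direction of $\mu$ is $m\ne0$.

**Part (c).** Let the limiting observation be $y=0$. In the Poisson case, (12) gives $\lambda=0$. For $k=1$, the density (11) is then $\pi_1$ times an increasing function of $|z|$, so its second moment is at least one. The limit of $\eta_2$ has positive second moment. By Fatou's lemma, this contradicts $G(z)\to0$ in (10).

We are therefore in the interval case. Unless $I$ is symmetric about zero, the two truncated means are nonzero and have the same sign. So (9) forces $I=(-r,r)$. Fatou's lemma again excludes $r=\infty$. Equation (10) now gives

$$\pi_1^I(z^2)+a\,\pi_2^I(z^2)=1 .$$

The left side increases strictly with $r$, from $0$ to $1+as^2$. It has a unique solution $r_*$. Thus $\mu\to0$ and $\sigma\sqrt{2\log N}\to r_*$. Also, $Z_2=W_2(1)+o_{\mathbb P}(1)\to\pi_2(I)$ in probability.

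We allowed the observation to tend to zero along the sequence. Arguing by contradiction therefore gives $y_0,N_0>0$ such that $\sigma\sqrt{2\log N}\in[r_*/2,2r_*]$ at all stationary points with $|y|\le y_0$ and $N\ge N_0$.

**Part (d).** Take $y>0$, and define the compact sets

$$U_N(B)=\{(\mu,\sigma):|P_N(0)|\le B,\ B^{-1}\le\mu/\sigma^2\le B\}.$$

The proof of (b) covers nearly stationary sequences. So there are $B,\varepsilon>0$ such that, for large $N$, the condition $|G(1)|+|G(z)|\le\varepsilon$ implies $(\mu,\sigma)\in U_N(B)$.

Let $G^{\rm ad}$ be the mean gradient under the adaptive rule. It is continuous in $(\mu,\sigma)$. Indeed, $\mathrm{ESS}-N/2$ is a nonzero analytic function of the noise, so it vanishes with probability zero.

On $U_N(2B)$, both (4) and (14) hold uniformly. By (14), the event $\mathrm{ESS}\ge N/2$ requires $W_1(1)>N^{1/4}$ or $|z^*|>c\sqrt{\log N}$. The first event has probability at most $N^{-1/4}$. Since $P_N(z)\ge-2B+z/(4B)$ on $[0,\mu]$, the second has probability at most

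$$\exp\Big(-\int_0^{c\sqrt{\log N}}\Lambda\Big)\le\frac1N$$

for large $N$.

Under the natural coupling, the two stochastic gradients agree whenever $\mathrm{ESS}<N/2$. For $v\in\{1,z\}$, both are bounded by $C(1+\max_i(z^i)^2)$, whose $L^2$ norm is $O(\log^2N)$. By Cauchy–Schwarz, $G^{\rm ad}(v)-G(v)\to0$ uniformly on $U_N(2B)$.

Choose a continuous $\chi$ with values in $[0,1]$ that equals one on $U_N(B)$ and zero outside $U_N(2B)$. The field $G+\chi(G^{\rm ad}-G)$ agrees with $G$ outside a compact set, so the proof of (a) gives a zero. At these zeros, $G(1),G(z)\to0$. They therefore lie in $U_N(B)$ for large $N$, where the field equals $G^{\rm ad}$. The proof of (b) gives (4) and the bound on the ESS. ∎

### Comparison of bounds.

The FIVO gap is additive over the $n$ copies, so it is of order $n$ by Proposition 4(b). By (4), the ELBO gap is $n\,\mathrm{KL}(q_1\|\pi_2)\asymp n\log^2N$. The IWAE gap is no larger [5], so it remains to bound it from below.

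Set $\theta=3s^2/\sigma^2$, which lies in $(0,1)$ for large $N$. A Gaussian integral and (4) give

$$\int\pi_2^\theta q_1^{1-\theta}\le\exp\left(-\frac{\theta(1-\theta)(\mu-m)^2}{2(\theta\sigma^2+(1-\theta)s^2)}\right)=N^{-3/4+o(1)}\le N^{-2/3}.$$

Let $R_i$ be the importance weight of the $i$-th full trajectory, divided by $p(x_{1:T})$. Then $\mathbb ER_i^\theta\le N^{-2n/3}$. By subadditivity of $t\mapsto t^\theta$ and Jensen's inequality,

$$\mathbb E\log\frac1N\sum_iR_i\le\frac1\theta\log\sum_i\mathbb ER_i^\theta\le-\frac{2n/3-1}\theta\log N\le-\frac n{6\theta}\log N$$

for $n\ge2$. Since $1/\theta\asymp\log N$, this proves (5).

Finally, take $q_1=\pi_1$ in a single copy. Then $Z_2$ is the average of $h$ over the resampled particles, divided by $\pi_1(h)$, and it tends to one in probability. It is bounded above, and Jensen's inequality bounds $(\log Z_2)_-$ in $L^2$. Hence the gap of this untrained proposal tends to zero. ∎
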